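# Gluing One-level Facets into Facets of the Two-level Uncapacitated Facility Location Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aardal, Labbé, Leung and Queyranne showed that a nontrivial facet of the one-level uncapacitated facility location (UFL) polytope gives a facet of the two-level (TUFL) polytope when it is repeated at every major facility. We show that a different nontrivial facet may be prescribed at each major facility. For facets defined on the full set of minor facilities, a two-level facet that restricts to all of them exists if and only if their vectors of opening coefficients are proportional. A corresponding criterion holds for facets defined on subsets of the minor facilities, provided that their supports overlap in a connected pattern.

For facets on the full set we give the two-level inequality in closed form under an ordering condition, which can always be met if at most three of the facets are distinct. With one spare facility on each level and some additional clients, facets with connected supports can be glued in closed form without any proportionality.

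As an application, three clients, $q$ major and $3q+1$ minor facilities suffice for a facet with two opening coefficients in the ratio $2^q$. For two clients this cannot happen, and we give a complete linear description of the polytope.

*Subject classification:* Facility Location: Discrete; Integer Programming: Facets, Lifting.

---

In the two-level uncapacitated facility location problem, each client is served along a route consisting of one minor and one major facility, both of which must be open. The aim is to maximize the profit from the routes less the cost of the open facilities. Once a single major facility is fixed, what remains is a one-level problem. The TUFL polytope thus has one copy of the UFL polytope as a face for each major facility. We ask which facets of these copies can be cut out simultaneously by one facet of the whole polytope.

Many facets of UFL are known; see Cornuéjols and Thizy (1982), Cho et al. (1983a,b) and Galli et al. (2018). The closest work to ours is that of Aardal et al. (1994, 1996). They proved that every nontrivial UFL facet remains a facet of TUFL when it is used at all major facilities at once. The resulting inequalities contain opening variables from one level only. Hamacher et al. (2004) obtained a lifting rule for hub location, again starting from a single UFL facet. Landete and Marín (2009) and Baïou and Barahona (2014) studied the polytopes of other two-level models. For general disjunctions, Qu and Lee (2024) lift a facet of one term at a time.

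Section 1 contains the formulation and some elementary properties of one-level facets. In Section 2 we prove the main result, Theorem 2. It decides when $q$ nontrivial one-level facets, one for each major facility, are the restrictions of a common two-level facet. The facets must either be defined on all minor facilities or have connected supports. From $N$ facets with proportional opening coefficients, the theorem of Aardal et al. gives $N$ two-level facets. Ours gives at least $N^q-N$ more, each involving both levels. It also gives facets with exponentially large coefficients for three clients.

Theorem 2 describes the glued facets as the vertices of a polyhedron. In Section 3 we give two explicit formulas. The first needs an ordering condition and contains the inequality of Aardal et al. as a special case. The second uses additional clients and spare facilities, and dispenses with proportionality. In Section 4 we describe the polytope completely for two clients and solve the associated separation problem.

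Theorem numbers of Aardal et al. refer to the 1994 version. The journal version also introduces particular families of facets for the formulation studied here. We have not been able to compare these with ours, and individual inequalities, such as the one in Example 1, may occur there.

## 1 The Multi-commodity Formulation and Its Slices

Let $M$, $J$ and $K=\{1,\dots,q\}$ be the sets of clients, minor facilities and major facilities. Their sizes $m$, $p$ and $q$ are at least 2. The polytope $P_{\rm MC}$ is the convex hull of the points $(x,y,z)$ satisfying

$$\sum_{j\in J}\sum_{k\in K}x_{ijk}=1\quad\text{for all } i\in M, \tag{1}$$

$$\sum_{k\in K}x_{ijk}\le y_j\quad\text{for all } i,j,\qquad\quad \sum_{j\in J}x_{ijk}\le z_k\quad\text{for all } i,k, \tag{2}$$

$$x\ge 0,\qquad y\in\{0,1\}^J,\qquad z\in\{0,1\}^K. \tag{3}$$

For $J'\subseteq J$ with $|J'|\ge2$, let

$$P_{\rm UFL}(J')={\rm conv}\Big\{(x,y):\ \sum_{j\in J'}x_{ij}=1,\ \ 0\le x_{ij}\le y_j,\ \ y_j\in\{0,1\}\ \ (i\in M,\ j\in J')\Big\},$$

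and put $P_{\rm UFL}=P_{\rm UFL}(J)$. For fixed open facilities, the feasible $x$ form a product of simplices. Hence these polytopes are the convex hulls of their 0-1 points, which we call *solutions*.

With all facilities open every assignment is feasible, and any one facility can be closed. The affine hull of each polytope is therefore given by the demand equations alone. We identify affine functions that agree on the polytope in question. Their coefficients on the opening variables $y_j$ and $z_k$ are then well defined.

We represent a valid inequality by its *slack* $s$, a nonnegative affine function, and we use the following standard criterion throughout. If $s\ne0$, then the face $\{s=0\}$ is a facet if and only if every affine function vanishing on it is a multiple of $s$.

A one-level facet is *nontrivial* if it is not defined by a bound $x_{ij}\ge0$ or $y_j\le1$. In particular, the facets $x_{ij}\le y_j$ (see Cornuéjols et al., 1990) are nontrivial. We write the slack of a one-level facet as

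$$\sigma=D+\sum_j b_jy_j-\sum_i\sum_j a_{ij}x_{ij}=D+by-ax,$$

and call $\{j:b_j\neq0\}$ its *support*. The following facts are proved in Appendix A.

**Proposition 1** *Let $F$ be a nontrivial one-level facet with slack $D+by-ax$.*

(a) *For all $i$ and $j$, some solution in $F$ has $x_{ij}=1$.*

(b) *$b\ge0$ and $b\neq0$.*

(c) *For all $j\ne j'$, some solution in $F$ has $y_{j'}=1$ and $y_j=0$.*

Let $J_1,\dots,J_q$ be subsets of $J$, each of size at least 2. The $k$-th *slice* is the face

$$\Sigma_k=\{(x,y,z)\in P_{\rm MC}:\ z_l=0\text{ for } l\ne k,\ \ y_j=0\text{ for } j\notin J_k\}.$$

On this face $z_k=1$, and setting $x_{ij}=x_{ijk}$ identifies $\Sigma_k$ with $P_{\rm UFL}(J_k)$. The slices are *full* if $J_k=J$ for all $k$. The *traces* of a face $G$ of $P_{\rm MC}$ are the faces $G\cap\Sigma_1,\dots,G\cap\Sigma_q$ of these one-level polytopes.

## 2 Gluing Facets from the One-level Problem

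Theorem 5 of Aardal et al. (1994) states that if $ax\le D+by$ defines a facet $F$ of $P_{\rm UFL}$ and is not a bound $x_{ij}\ge0$, then

$$\sum_{i\in M}\sum_{j\in J}a_{ij}\sum_{k\in K}x_{ijk}\le D+by \tag{4}$$

defines a facet of $P_{\rm MC}$. (A bound $y_j\le1$ simply lifts to itself.) The traces of (4) on the full slices are $F,\dots,F$.

We now prescribe the traces separately. For each $k\in K$, let $F_k$ be a nontrivial facet of $P_{\rm UFL}(J_k)$ with slack $\sigma_k=D_k+b^ky-a^kx$. The family $F_1,\dots,F_q$ is

- *compatible* if the slacks can be multiplied by positive numbers so that $b^k_j=b^l_j$ for all $k,l$ and all $j\in J_k\cap J_l$;
- *linked* if the graph on $K$ that joins $k$ and $l$ whenever the supports of $F_k$ and $F_l$ intersect is connected.

For full slices, compatibility means that $b^1,\dots,b^q$ are proportional. By Proposition 1(b), such a family is linked.

**Theorem 2** *Let $F_k$ be a nontrivial facet of $P_{\rm UFL}(J_k)$ for each $k\in K$. Assume that the slices are full or that the family is linked. Then $P_{\rm MC}$ has a facet with traces $F_1,\dots,F_q$ if and only if the family is compatible.*

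*If the family is compatible and the slacks are scaled accordingly, then $s\mapsto\{s=0\}$ is a bijection from the vertices of the polyhedron*

$$U=\{s\text{ affine}:\ s\ge0\text{ on }P_{\rm MC},\ \ s=\sigma_k\text{ on }\Sigma_k\text{ for all }k\in K\}$$

*to the facets with these traces.*

The use of a polyhedron of liftings follows Zemel (1978). The compatibility condition resembles the common-normal condition for faces of a Cayley embedding (see Conforti et al., 2020).

**Proof of necessity:** Let $s$ be the slack of a facet with the given traces, and let $\beta_j$ be its coefficient on $y_j$. On $\Sigma_k$ the function $s$ is nonnegative and has zero set $F_k$. Thus it equals $\theta_k\sigma_k$ for some $\theta_k>0$. Hence $\theta_kb^k_j=\beta_j$ for all $j\in J_k$, and the family is compatible.

**Proof of sufficiency:** Suppose that the family is compatible. Under either assumption it is then linked. Scale the slacks, and let $b_j$ be the common value of the $b^k_j$. Put $b_j=0$ if $j$ lies in no $J_k$.

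First we show that $U$ has a vertex. Consider

$$s=by+\sum_kD_kz_k-\sum_k\sum_i\sum_{j\in J_k}a^k_{ij}x_{ijk}+\Omega\Big(\sum_kz_k-1+\sum_k\sum_i\sum_{j\notin J_k}x_{ijk}\Big).$$

This function equals $\sigma_k$ on $\Sigma_k$. At any solution, the expression in parentheses is a nonnegative integer. If it is zero, then exactly one major facility $k$ is open and all clients use $J_k$, so that

$$s=\sigma_k+\sum_{j\notin J_k}b_jy_j\ge0.$$

At the finitely many other solutions, $s\ge0$ when $\Omega$ is large. Thus $U\ne\emptyset$. Moreover $U$ contains no line, since $s+t\ell\ge0$ for all real $t$ forces $\ell=0$. So $U$ has a vertex.

Next, let $s$ be any element of $U$ and put $G=\{s=0\}$. The traces of $G$ are $F_1,\dots,F_q$. Let $\ell$ be an affine function vanishing on $G$. Since $F_k$ is a facet of $\Sigma_k$, we have $\ell=\theta_k\sigma_k$ on $\Sigma_k$ for some real $\theta_k$. If $j$ lies in the supports of both $F_k$ and $F_l$, then the coefficient of $y_j$ in $\ell$ equals both $\theta_kb_j$ and $\theta_lb_j$, with $b_j>0$. As the family is linked, all $\theta_k$ have a common value $\theta$. Therefore

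$$w=\ell-\theta s\quad\text{vanishes on } G \text{ and on every slice.} \tag{5}$$

Now let $s$ be a vertex of $U$. Since $s$ is positive at every solution outside $G$, (5) gives $s\pm\varepsilon w\in U$ for small $\varepsilon>0$. Hence $w=0$ and $\ell=\theta s$, so $G$ is a facet.

Finally, let $s$ be the slack of any facet with these traces. As above, $s=\theta\sigma_k$ on $\Sigma_k$ for a common $\theta>0$. So exactly one positive multiple of $s$ lies in $U$, and we may take it to be $s$. If $s$ is the midpoint of $s',s''\in U$, then $s'$ and $s''$ vanish on the facet. They are thus multiples of $s$, and hence equal to $s$. So $s$ is a vertex. ∎

**Corollary 3** *Partition the nontrivial facets of $P_{\rm UFL}$ into classes with proportional vectors $b$, and let $N_1,\dots,N_t$ be the sizes of the classes. Then $P_{\rm MC}$ has at least $\sum_{c=1}^t(N_c^{\,q}-N_c)$ facets with nonzero opening coefficients on both levels. None of these arises from (4), applied to either level.*

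**Proof.** Take full slices. Every nonconstant $q$-tuple from one class gives a facet by Theorem 2. Different tuples give different facets, because a facet determines its traces. The $y$-coefficients are not all zero, by Proposition 1(b).

Suppose that $F_k\ne F_l$, but that $z_k$ and $z_l$ both have coefficient zero in the slack $s$. Let $\alpha_{ijk}$ be the coefficient of $x_{ijk}$ in $s$. By Proposition 1(a), some solution in $\Sigma_k$ has $s=0$ and $x_{ijk}=1$. Opening $l$ and moving client $i$ to the route $(j,l)$ shows that $\alpha_{ijl}\ge\alpha_{ijk}$. By symmetry, equality holds for all $i$ and $j$. Then $s$ induces the same function on both slices, contrary to $F_k\ne F_l$. ∎

With smaller slices, the scale factors can be made to accumulate.

**Corollary 4** *If $m\ge3$ and $p\ge3q+1$, then $P_{\rm MC}$ has a facet in which two nonzero $y$-coefficients have ratio $2^q$.*

**Proof.** Number the minor facilities from 0 and the clients from 1. The inequality

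$$y_0+2(y_1+y_2+y_3)+\sum_{i=1}^3(x_{i0}+2x_{ii})\ge4 \tag{6}$$

defines a nontrivial facet of $P_{\rm UFL}(\{0,1,2,3\})$. Three-client facets were classified by Cho et al. (1983b), and a direct check of this one is given in Appendix B.

Let $J_k=\{3k-3,\dots,3k\}$. Let $\sigma_k$ be $2^{k-1}$ times the slack of (6), with all facility indices increased by $3k-3$. The only overlaps are $J_k\cap J_{k+1}=\{3k\}$, and $y_{3k}$ has coefficient $2^k$ in both $\sigma_k$ and $\sigma_{k+1}$. The family is thus linked and compatible. In a facet given by Theorem 2, the coefficients of $y_0$ and $y_{3q}$ are 1 and $2^q$. ∎

## 3 Glued Facets in Closed Form

In this section all slices are full. Both constructions give $z_1$ the coefficient zero and rest on the next lemma.

**Lemma 5** *Let $G$ be a face of $P_{\rm MC}$. Suppose that, for each $i\in M$ and each $k\ne1$, the face $G$ contains*

- *a solution $v\in\Sigma_k$,*
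- *the solution $v'$ obtained from $v$ by opening major facility 1, and*
- *the solution $v''$ obtained from $v'$ by moving client $i$ to major facility 1, with its minor facility unchanged.*

*Then every affine function $w$ that vanishes on $G$ and on all slices is zero.*

**Proof.** Since $w$ vanishes on each slice, its $y$-coefficients are zero and its coefficient on $x_{ijk}$ does not depend on $j$. Using (1), we make the coefficients of all $x_{ij1}$ zero. Then

$$w=\sum_i\sum_{k\ne1}\tau_{ik}\Big(z_k-\sum_jx_{ijk}\Big)+g(z)$$

for some numbers $\tau_{ik}$ and some affine function $g$. The first sum vanishes on the slices, so $g$ vanishes at all unit vectors. Thus $g=\eta(\sum_kz_k-1)$ for some $\eta$. For the solutions associated with $i$ and $k$ we have $w(v')=\eta$ and $w(v'')=\eta+\tau_{ik}$. Hence $\eta$ and all $\tau_{ik}$ are zero. ∎

### 3.1 Facets with Proportional Opening Coefficients

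Let $F_1,\dots,F_q$ be nontrivial facets of $P_{\rm UFL}$ whose slacks $\sigma_k=D_k+by-a^kx$ have the same vector $b$. Define

$$\lambda_i(k,l)=\max_{j\in J}\,(a^l_{ij}-a^k_{ij}),\qquad \rho(k,l)=D_k-D_l+\sum_{i\in M}\lambda_i(k,l).$$

Then $\rho(k,l)$ is the maximum of $\sigma_k-\sigma_l$ over $P_{\rm UFL}$. Evaluating at a point of $F_l$ shows that $\rho(k,l)\ge0$. If $F_k=F_l$, then $\sigma_k=\sigma_l$ and $\rho(k,l)=0$.

**Theorem 6** *For $F_1,\dots,F_q$ as above, suppose that*

$$\rho(k,l)\le\rho(k,1)\quad\text{whenever } 1\le l<k\le q. \tag{7}$$

*Then*

$$\sum_{i\in M}\sum_{j\in J}\sum_{k\in K}\big(a^k_{ij}+\lambda_i(k,1)\big)x_{ijk}\le D_1+by+\sum_{k\in K}\rho(k,1)z_k \tag{8}$$

*defines a facet of $P_{\rm MC}$ with traces $F_1,\dots,F_q$. If at most three of the $F_k$ are distinct, then the major facilities can be numbered so that (7) holds.*

When one inequality is used for every $k$, all $\lambda_i$ and $\rho$ vanish, and (8) becomes (4).

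**Proof of validity:** Consider a solution in which client $i$ uses the route $(j_i,k_i)$. Let $T$ be the set of open major facilities, and let $k=\max T$. For $l\in T$ put

$$\varepsilon_i(l)=\lambda_i(k,l)+\lambda_i(l,1)-\lambda_i(k,1).$$

The maximum of a sum is at most the sum of the maxima, so $\varepsilon_i(l)\ge0$. Also $\varepsilon_i(k)=0$. For $l\in T\setminus\{k\}$, condition (7) gives

$$\sum_i\varepsilon_i(l)=\rho(k,l)+\rho(l,1)-\rho(k,1)\le\rho(l,1).$$

Since $a^{k_i}_{ij_i}\le a^k_{ij_i}+\lambda_i(k,k_i)$, the left-hand side of (8) is at most

$$\sum_i\big(a^k_{ij_i}+\lambda_i(k,1)+\varepsilon_i(k_i)\big)\le D_k+by+\sum_i\lambda_i(k,1)+\sum_{l\in T\setminus\{k\}}\rho(l,1).$$

Here we applied $\sigma_k\ge0$ to the assignment $i\mapsto j_i$. The last expression equals $D_1+by+\sum_{l\in T}\rho(l,1)$, which is the right-hand side of (8).

**Proof that (8) is facet defining:** The slack $s$ of (8) equals $\sigma_k$ on $\Sigma_k$. Hence $s\in U$, and the traces are as claimed. By (5), it is enough to verify the hypothesis of Lemma 5.

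Given $i$ and $k\ne1$, choose $j$ attaining the maximum in $\lambda_i(k,1)$. Then $x_{ijk}$ and $x_{ij1}$ have the same coefficient in (8). By Proposition 1(a), some solution $v\in\Sigma_k$ has $s(v)=0$ and $x_{ijk}=1$. As $\rho(1,1)=0$, we also have $s(v')=s(v'')=0$.

**Proof of the last assertion:** If all the facets are equal, (7) is immediate. Otherwise choose $k,l$ with $F_k\ne F_l$ and $\rho(k,l)$ as large as possible. List the copies of $F_l$ first, then the copies of the third facet if there is one, and the copies of $F_k$ last.

For an index in the last group, (7) holds by maximality. Any other index is preceded only by copies of its own facet, for which the left-hand side of (7) is zero, and by copies of the first facet, for which (7) holds with equality. ∎

**Example 1**

Let $M=J=K=\{1,\dots,n\}$, and let $F_k$ be the facet $x_{k1}\le y_1$. Then $\rho(k,l)=1$ for all $k\ne l$, and Theorem 6 gives the facet

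$$x_{111}+\sum_{k=2}^n\Big(x_{k1k}+\sum_{j\in J}x_{1jk}\Big)\le y_1+\sum_{k=2}^nz_k .$$

Put $y_j=z_k=1/n$ for all $j$ and $k$. Put $x_{ijk}=1/n$ if $k\equiv i+j-1\pmod n$, and $x_{ijk}=0$ otherwise. On either level, this point projects to the average of the $n$ solutions with a single open facility. It therefore satisfies all inequalities (4) for both levels. In the new inequality, its left-hand side is $2-1/n$ and its right-hand side is 1. ∎

### 3.2 Facets with Arbitrary Opening Coefficients

By Theorem 2, facets with nonproportional vectors $b^k$ cannot be glued on full slices as they stand. Additional clients can absorb the differences between these vectors.

Let $F_2,\dots,F_q$ be nontrivial one-level facets for a client set $M_0$, with $|M_0|\ge2$, and the facility set $J$. Using the demand equations, write their slacks $\sigma_k=D_k+b^ky-a^kx$ so that $\min_ja^k_{ij}=0$ for every $i\in M_0$. Major facility 1 is kept as a spare. For it we put $a^1=0$, $b^1=0$, $D_1=0$ and $\sigma_1=0$, and we let $F_1$ denote the whole one-level polytope.

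Let $b_j=\max_kb^k_j$ and $J^+=\{j:b_j>0\}$. We assume that there is a spare minor facility $j_0\in J\setminus J^+$. The client set $M$ consists of $M_0$ and one new client $h_j$ for each $j\in J^+$. Finally, let $\Gamma$ be the bipartite graph on $J^+$ and $\{2,\dots,q\}$ that joins $j$ to $k$ when $b^k_j=b_j$.

**Theorem 7** *In this setting, the inequality*

$$\sum_{i\in M_0}\sum_{j\in J}\sum_{k\in K}a^k_{ij}x_{ijk}+\sum_{j\in J^+}\sum_{k\in K}\Big(b_jx_{h_jjk}+b^k_j\sum_{j'\ne j}x_{h_jj'k}\Big)\le by+\sum_{k\in K}\Big(D_k+\sum_{j\in J}b^k_j\Big)z_k \tag{9}$$

*is valid for $P_{\rm MC}$. Deleting the variables of the new clients maps its $k$-th trace onto $F_k$. It defines a facet if and only if $\Gamma$ is connected. If $F_2,\dots,F_q$ are linked, then their slacks can be scaled so that $\Gamma$ is connected.*

**Proof of validity:** Let $S$ and $T$ be the sets of open minor and major facilities in a solution, and let $j_i$ be the minor facility of client $i$. Since all $a^k$ are nonnegative, the clients in $M_0$ contribute at most

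$$\sum_{k\in T}\sum_{i\in M_0}a^k_{ij_i}\le\sum_{k\in T}\Big(D_k+\sum_{j\in S}b^k_j\Big).$$

Client $h_j$ contributes at most $b_j$ if $j\in S$, and at most $\sum_{k\in T}b^k_j$ if $j\notin S$. These bounds add up to the right-hand side of (9).

**Proof of the assertion on traces:** Let $s$ be the slack of (9), and let $G=\{s=0\}$. On $\Sigma_k$ we have

$$s=\sigma_k+\sum_{j\in J^+}(b_j-b^k_j)(y_j-x_{h_jj}), \tag{10}$$

and every term is nonnegative. So the trace projects into $F_k$. Conversely, a solution in $F_k$ extends to one in $G\cap\Sigma_k$: assign $h_j$ to $j$ if $j$ is open, and to any open facility otherwise. We call this a *standard extension*. It satisfies $x_{h_jj}=y_j$ for all $j\in J^+$.

**Proof that (9) is facet defining when $\Gamma$ is connected:** Let $\ell$ be an affine function vanishing on $G$. Fix $k$, and consider $\ell$ on $\Sigma_k$.

Let $j\in J^+$ and $j'\notin\{j,j_0\}$. Some solution in $F_k$ has $j'$ open and $j$ closed. This follows from Proposition 1(c) for $k\ge2$, and it is obvious for $k=1$. We may also open $j_0$, since $b^k_{j_0}=0$. In a standard extension, $h_j$ can then use either $j'$ or $j_0$. It follows that $\ell$ has the same coefficient on all $x_{h_jj'}$ with $j'\ne j$. By the demand equations of the new clients, we can write

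$$\ell=\ell_k+\sum_{j\in J^+}\mu_{jk}(y_j-x_{h_jj})\quad\text{on }\Sigma_k,$$

where $\ell_k$ does not involve the new clients. Standard extensions show that $\ell_k$ vanishes on $F_k$. Hence $\ell_k=\theta_k\sigma_k$ for some $\theta_k$. (For $k=1$, both sides are zero.) The coefficient $\beta_j$ of $y_j$ in $\ell$ therefore satisfies

$$\beta_j=\theta_kb^k_j+\mu_{jk}\quad\text{for all } j\in J^+,\ k\in K. \tag{11}$$

Let $jk$ be an edge of $\Gamma$. Take a standard extension of a solution in $F_k$ with $j$ and $j_0$ open. By (10), moving $h_j$ from $j$ to $j_0$ keeps the point in $G$. Thus $\mu_{jk}=0$, and $\beta_j/b_j=\theta_k$.

Since $\Gamma$ is connected, all the numbers $\beta_j/b_j$ and $\theta_2,\dots,\theta_q$ have a common value $\theta$. Now (11) gives $\mu_{jk}=\theta(b_j-b^k_j)$ for all $j\in J^+$ and $k\in K$. By (10), the function $\ell-\theta s$ vanishes on every slice, as well as on $G$.

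It remains to verify the hypothesis of Lemma 5. The coefficient of $z_1$ in (9) is zero. Let $k\ge2$.

- For $i\in M_0$, choose $j$ with $a^k_{ij}=0$. Let $v$ be a standard extension of a solution in $F_k$ with $x_{ij}=1$.
- For $i=h_j$, let $v$ be a standard extension of a solution in $F_k$ with $y_j=1$.

These solutions exist by Proposition 1(a). In both cases client $i$ uses the route $(j,k)$ in $v$, and $x_{ijk}$ and $x_{ij1}$ have the same coefficient in (9). Lemma 5 gives $\ell=\theta s$.

**Proof that connectivity is necessary:** Suppose that $\Gamma$ is disconnected. Every $j\in J^+$ has a neighbour, so every component contains a major facility. Multiply the slacks $\sigma_k$ of one component by $1+\varepsilon$, and let $s_\varepsilon$ be the slack of the resulting valid inequality (9).

For small $|\varepsilon|$, the maximum $b_j$ is multiplied by $1+\varepsilon$ if $j$ lies in that component, and is unchanged otherwise. Hence $s=(s_\varepsilon+s_{-\varepsilon})/2$, and $s_\varepsilon$ vanishes on $G$. At points of $\Sigma_k$ with $x_{h_jj}=y_j$ for all $j\in J^+$, we have $s=\sigma_k$. At the same points, $s_\varepsilon$ equals $(1+\varepsilon)\sigma_k$ if $k$ lies in the chosen component, and $\sigma_k$ if it lies in another. For small $\varepsilon\ne0$, then, $s_\varepsilon$ is not a multiple of $s$. So $G$ is not a facet.

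**Proof of the assertion on scaling:** Order the linked facets so that each support after the first meets an earlier one, and add the facets one at a time. For the first facet alone, $\Gamma$ is a star.

Multiply each new slack $\sigma_k$ by the minimum of $b_j/b^k_j$, where $b$ is the current vector of maxima and $j$ ranges over the facilities with $b_j>0$ and $b^k_j>0$. All positive maxima and all old edges are preserved, and $k$ is joined to an old facility. Every facility that enters $J^+$ is joined to $k$. Thus $\Gamma$ stays connected. ∎

## 4 A Complete Description for Two Clients

For $A\subseteq J$ and $B\subseteq K$, let $R(A,B)=(A\times K)\cup(J\times B)$ be the set of routes that meet $A$ or $B$. For distinct clients $i$ and $i'$, consider

$$\sum_{(j,k)\in R(A,B)}x_{ijk}+\sum_{(j,k)\in A\times B}\max\{x_{ijk},x_{i'jk}\}\le\sum_{j\in A}y_j+\sum_{k\in B}z_k. \tag{12}$$

This stands for the linear inequalities obtained by choosing one argument of each maximum. The sets $A$ and $B$ may be empty, so the constraints (2) are included.

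**Theorem 8** *The inequalities (12) are valid for $P_{\rm MC}$. If $m=2$, then $P_{\rm MC}$ is described by (1), (12) and the bounds $x\ge0$, $y\le1$, $z\le1$.*

In particular, for $m=2$ all nonzero opening coefficients of a facet are equal. The number of clients in Corollary 4 is therefore the smallest possible.

**Proof of validity:** The left-hand side is convex, so it suffices to consider solutions. The first sum is at most 1. The second counts the distinct routes in $A\times B$ used by the two clients. If it equals 1 or 2, then at least 2 or 3 facilities of $A\cup B$ are open, respectively. If it equals 0 and the first sum is 1, then at least one facility of $A\cup B$ is open.

**Proof of completeness:** Let $M=\{1,2\}$, and let $(x,y,z)$ satisfy the system. We construct a random solution with expectation $(x,y,z)$, by refining the classical maximal coupling of two distributions.

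Regard $x_1$ and $x_2$ as probability distributions on the routes. Define, componentwise,

$$c=\min\{x_1,x_2\},\qquad \bar c=\max\{x_1,x_2\},\qquad u_i=x_i-c=\bar c-x_{3-i}.$$

For a facility $f$ on either level, let $R_f$ be the set of routes through $f$, and let $o_f$ be the value of its opening variable. Put $d_f=\max\{0,\bar c(R_f)-o_f\}$.

Suppose that $d_f>0$ for all $f\in A\cup B$. Then (12), applied to client $3-i$, gives

$$\sum_{f\in A\cup B}d_f=\bar c(R(A,B))+\bar c(A\times B)-\sum_{f\in A\cup B}o_f\le u_i(R(A,B))\qquad(i=1,2).$$

Adding facilities with $d_f=0$ preserves the inequality between the outer terms, so it holds for all $A$ and $B$.

By the supply-demand theorem (Gale, 1957), the demands in an uncapacitated bipartite network can be met if and only if no set of demand nodes requires more than the total supply of its neighbours. We apply this with supplies $u_i$ on the routes and demands $d_f$ on the facilities. It gives decompositions into nonnegative vectors

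$$u_i=u_i^*+\sum_fu_i^f\qquad(i=1,2),$$

where $u_i^f$ is supported on $R_f$ and has total mass $d_f$. The remainders $u_1^*$ and $u_2^*$ have the same total mass, say $d_*$.

Choose the pair of routes $(r_1,r_2)$ with probability

$$c(r_1)\,\mathbf 1[r_1=r_2]+\sum_{g:\,d_g>0}\frac{u_1^g(r_1)\,u_2^g(r_2)}{d_g},$$

where $g$ ranges over the facilities and the symbol $*$. The marginals are $x_1$ and $x_2$. Both routes pass through $f$ with probability at least $c(R_f)+d_f$. Hence $f$ is used with probability at most

$$x_1(R_f)+x_2(R_f)-c(R_f)-d_f=\bar c(R_f)-d_f\le o_f .$$

Open every facility that is used. When $f$ is unused, open it with the conditional probability that brings its total opening probability to $o_f$. This is possible because $o_f\le1$. The resulting random solution has expectation $(x,y,z)$. ∎

### 4.1 Separation

The inequalities (12) can be separated in polynomial time for any $m$. Fix $i$ and $i'$, and let $\bar c=\max\{x_i,x_{i'}\}$. In the notation of the last proof, the violation of (12) is

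$$\sum_{f\in A\cup B}\big(\bar c(R_f)-o_f\big)-(\bar c-x_i)\big(R(A,B)\big).$$

Thus we select facilities with given weights, and pay a nonnegative price for each route that meets a selected facility. This is a maximum-weight closure problem on $p+q+pq$ nodes, which is solved by one minimum cut (Picard, 1976). In all, $m(m-1)$ minimum cut computations suffice.

## 5 Extensions

Theorem 2 for full slices and Theorem 6 also hold for any number $L$ of levels, provided that each level has at least two facilities and all routes are allowed. The slices are then copies of the $(L-1)$-level polytope. One reads the index $j$ of $x_{ijk}$ as a route through the first $L-1$ levels, and $y$ as the vector of all their opening variables. With this reading, the proofs of Proposition 1(a),(b), Lemma 5 and the two theorems are unchanged.

Some questions remain. We do not know whether a vertex of $U$ can always be found in polynomial time from the given one-level inequalities. For full slices, the first case not settled by Theorem 6 is that of four distinct facets. For slices that are not full, Theorem 2 leaves open which compatible but unlinked families can be glued. Finally, we have not treated the second formulation of Aardal et al., in which every open facility must serve a client.

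## References

K. AARDAL, M. LABBÉ, J. LEUNG AND M. QUEYRANNE, 1994. On the Two-level Uncapacitated Facility Location Problem. CentER Discussion Paper 9486, Tilburg University.

K. AARDAL, M. LABBÉ, J. LEUNG AND M. QUEYRANNE, 1996. On the Two-level Uncapacitated Facility Location Problem. *INFORMS Journal on Computing 8,* 289-301.

M. BAÏOU AND F. BARAHONA, 2014. A Polyhedral Study of a Two Level Facility Location Model. *RAIRO Operations Research 48,* 153-165.

D.C. CHO, E.L. JOHNSON, M. PADBERG AND M.R. RAO, 1983a. On the Uncapacitated Plant Location Problem I: Valid Inequalities and Facets. *Mathematics of Operations Research 8,* 579-589.

D.C. CHO, M. PADBERG AND M.R. RAO, 1983b. On the Uncapacitated Plant Location Problem II: Facets and Lifting Theorems. *Mathematics of Operations Research 8,* 590-612.

M. CONFORTI, M. DI SUMMA AND Y. FAENZA, 2020. Balas Formulation for the Union of Polytopes is Optimal. *Mathematical Programming 180,* 311-326.

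G. CORNUÉJOLS, G.L. NEMHAUSER AND L.A. WOLSEY, 1990. The Uncapacitated Facility Location Problem. In P.B. Mirchandani and R.L. Francis (eds.), *Discrete Location Theory,* Wiley, Chapter 3.

G. CORNUÉJOLS AND J.-M. THIZY, 1982. Some Facets of the Simple Plant Location Polytope. *Mathematical Programming 23,* 50-74.

D. GALE, 1957. A Theorem on Flows in Networks. *Pacific Journal of Mathematics 7,* 1073-1082.

L. GALLI, A.N. LETCHFORD AND S.J. MILLER, 2018. New Valid Inequalities and Facets for the Simple Plant Location Problem. *European Journal of Operational Research 269,* 824-833.

H.W. HAMACHER, M. LABBÉ, S. NICKEL AND T. SONNEBORN, 2004. Adapting Polyhedral Properties from Facility to Hub Location Problems. *Discrete Applied Mathematics 145,* 104-116.

M. LANDETE AND A. MARÍN, 2009. New Facets for the Two-stage Uncapacitated Facility Location Polytope. *Computational Optimization and Applications 44,* 487-519.

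J.-C. PICARD, 1976. Maximal Closure of a Graph and Applications to Combinatorial Problems. *Management Science 22,* 1268-1272.

Y. QU AND J. LEE, 2024. On Disjunction Convex Hulls by Lifting. arXiv:2407.15244.

E. ZEMEL, 1978. Lifting the Facets of Zero-one Polytopes. *Mathematical Programming 15,* 268-277.

## Appendix A

**Proof of Proposition 1, part (a):** Otherwise $F$ lies in the proper face $\{x_{ij}=0\}$. Being a facet, it equals that face, so it is trivial.

**Proof of part (b):** In the same way, some solution in $F$ has $y_j=0$. Opening $j$ gives a solution with slack $b_j$, so $b_j\ge0$.

Suppose that $b=0$. Take a solution in $F$ with $x_{ij}=1$, open all facilities, and move client $i$ to $j'$. This shows that $a_{ij}\ge a_{ij'}$ for all $i$, $j$ and $j'$. The slack is then constant, which is impossible for a facet.

**Proof of part (c):** Suppose that $j$ is open in every solution of $F$ in which $j'$ is open. For each client $i$, take a solution in $F$ with $x_{ij'}=1$ and move $i$ to $j$. This shows that $a_{ij}\le a_{ij'}$ for all $i$.

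Now take a solution in $F$ with $j'$ open, move all clients of $j$ to $j'$, and close $j$. Since $b_j\ge0$, the slack does not increase. The new solution thus lies in $F$, a contradiction. ∎

## Appendix B

We verify that (6) defines a nontrivial facet for every $m\ge3$. Below, $j$ and $j'$ are distinct elements of $\{1,2,3\}$.

If three or more facilities are open, the left-hand side of (6) is at least 5. For the open sets $\{0\}$, $\{j\}$, $\{0,j\}$ and $\{j,j'\}$, its minimum over all assignments is $1+3$, $2+2$, $3+1$ and $4+0$, respectively. So (6) is valid, and each of these sets occurs in a tight solution.

Let $\ell$ be an affine function vanishing at all tight solutions. When $\{j,j'\}$ is open, the remaining client in $\{1,2,3\}$ may use either facility. A client $i>3$ may use either member of any open pair. After subtracting multiples of the demand equations, we therefore have

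$$\ell=\sum_{i=1}^3(\gamma_ix_{i0}+\alpha_ix_{ii})+\beta_0y_0+\sum_{j=1}^3\beta_jy_j-\delta .$$

The four kinds of tight solutions give

$$\beta_j+\beta_{j'}=\delta,\qquad \alpha_j+\beta_j=\delta,\qquad \gamma_j+\beta_0+\beta_j=\delta,\qquad \gamma_1+\gamma_2+\gamma_3+\beta_0=\delta .$$

Hence $\beta_j=\alpha_j=\delta/2$ and $\beta_0=\gamma_j=\delta/4$. Thus $\ell$ is $\delta/4$ times the slack of (6), and (6) defines a facet. It has four nonzero $y$-coefficients, so it is nontrivial. ∎
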